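# Instability of adaptive control with swish networks: vanishing references and the limits of deadzones

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive controllers built on kernel machines are stable when the unknown dynamics belongs to the model class. Boffi, Tu and Slotine extended their adaptation law to neural networks by reading it as a gradient flow, and judged a comparable stability proof to be likely out of reach. We show that the corresponding stability statement is false.

We consider a stable single-input plant of dimension at least three whose unknown dynamics is a generic swish network. The controller is a swish network of any depth, with at least four neurons per hidden layer, adapted at any learning rate. For almost every initial condition near any equilibrium, including an exact fit, we construct a smooth reference along which the tracking error is unbounded. The reference is arbitrarily small, arbitrarily slow, and converges to zero. With one hidden layer and a one-sided slope bound on the unknown dynamics, the conclusion holds for almost every initialization, although the zero reference is tracked from every initialization. The proof uses the Ax–Schanuel theorem to show that slow references can steer all of the weights.

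We then determine what a deadzone of small width $\Delta$ recovers. Take one hidden layer, an exact fit in general position, and references in the unit ball with no prescribed speed limit. The largest ball of initial weights around the fit on which the error is uniformly bounded has radius of order $\sqrt\Delta$.

## 1 Introduction

The standard stability proof in adaptive control adds the squared parameter error to a Lyapunov function for the plant. When the model is linear in its parameters, the adaptation law cancels the cross term exactly. Boffi, Tu and Slotine (2021) carried this argument to reproducing kernel Hilbert spaces. Their Theorem 4.5 gives asymptotic tracking at every learning rate when the unknown dynamics lies in the space, and their Theorem 6.4 treats finite feature expansions with a deadzone.

Section 7.3 of that paper applies the same law to a neural network, with the parameter gradient in place of the features. In simulations with swish networks, the law tracks somewhat better than random features but is unstable for many learning rates. One might hope for a guarantee if the learning rate is small, the network is wide, the unknown dynamics is exactly representable, or the initial weights are nearly correct.

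We show that these hypotheses do not suffice, even together. Small, slow loops of the reference leave a net displacement in the weights. For a network, these displacements can be composed to reach weights at which the set point is strongly unstable. A large burst follows, the loop settles, and the construction can be repeated with a smaller reference and a larger burst. No noise, disturbance or discretization is involved.

Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 states the instability theorems. Section 5 gives matching bounds on the region that a deadzone stabilizes. Proofs are in the appendices.

## 2 Related Work and Summary of Contributions

**Drift and bursting.** Disturbances and unmodeled dynamics can destabilize linearly parameterized adaptive systems (Rohrs et al., 1985). The scenario of slow drift followed by a burst is classical (Anderson, 1985), and Tsakalis (1997) derives worst-case lower bounds from it in the presence of perturbations. We follow this scenario, but our model can represent the plant exactly and the only external signal is a vanishing reference.

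**Neural adaptive control.** Guarantees for adapting hidden layers typically rely on leakage, projection or robustifying feedback (Lewis et al., 1996; Patil et al., 2022). Chen and Liu (1994) prove local convergence with a deadzone. The positive half of Theorem 5.1 is an argument of their type, and our contribution there is the matching converse.

The closest analysis of the law studied here is Pehle and Slotine (2026, Appendix I.3), who trace its brittleness in part to an uncancelled hidden-weight term in the power balance. A term of indefinite sign does not by itself imply instability. Galatolo and Lippi (2026) find a loss of linear stability above a learning-rate threshold in a discrete-time neural controller. To our knowledge, Theorem 4.3 is the first construction of unbounded error for the continuous-time law that covers realizable plants, every learning rate and every depth.

**Geometric tools.** Our slow limit has the form of pseudoinverse kinematics, whose drift along closed paths was analyzed with Lie brackets by Shamir and Yomdin (1988). Li et al. (2022) use brackets to decide when a reparameterized gradient flow is a mirror flow. We prove that the relevant brackets have full rank for swish networks outside a small set, using the theorem of Ax (1971). The use of the initial tangent features in Section 5 is related in spirit to Malach et al. (2021).

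## 3 Problem Formulation

**Plant.** We study a single-input version of the system in Section 7.3 of Boffi et al.,
$$\dot x=-(x-x_d)+\dot x_d+g\,(u-h(x)),\qquad x\in\mathbb R^n. \tag{3.1}$$
Here $g$ is a unit vector, $x_d$ is the reference, and $h:\mathbb R^n\to\mathbb R$ is unknown. We take $x(0)-x_d(0)$ parallel to $g$, so that $x=x_d+ge$ for a scalar error $e$.

**Controller.** Let $P(s)=1/(1+\exp(-s))$, and let $\sigma(s)=sP(s)$ be the swish activation. A network with $L\ge1$ hidden layers is
$$\phi^0=x,\qquad s^\ell=W^\ell\phi^{\ell-1}+c^\ell,\qquad \phi^\ell=\sigma(s^\ell),\qquad \varphi(x,z)=a_0+a^{\mathsf T}\phi^L.$$
The vector $z\in\mathbb R^q$ collects all weights and biases. We write $(w_i,c_i)$ for the weights and bias of the $i$th neuron of the first layer.

Put $r=\varphi-h$ and $b=\nabla_z\varphi$. With $u=\varphi(x,z)$, Lyapunov function $e^2/2$ and learning rate $\gamma>0$, the gradient law of Boffi et al. gives
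$$\dot e=-e+r(x,z),\qquad \dot z=-\gamma\, b(x,z)\,e,\qquad x=x_d+ge. \tag{3.2}$$

### 3.1 Notation

Norms are Euclidean, and $\partial_g$ is the derivative in $x$ along $g$. A *state* is a pair $(e,z)$. An *exact fit* is a vector $z^*$ with $\varphi(\cdot,z^*)=h$.

Since $\partial\varphi/\partial a_0=1$, we have $|b|\ge1$. The equilibria of (3.2) under $x_d\equiv0$ are therefore the states $(0,z)$ with $z$ in
$$M=\{z:r(0,z)=0\}.$$
The weights other than $a_0$ are global coordinates on $M$. For a sign vector $\varsigma$, let $M_\varsigma=\{z\in M:\varsigma_i a_i>0\text{ for all }i\ge1\}$.

Let $\mathcal S$ be the set of states whose solution under $x_d\equiv0$ has an equilibrium as a limit point. It contains all equilibria, and in particular $(0,z^*)$ for every exact fit.

A smooth reference is *$(\varepsilon,k)$-small* if $\sup_t|x_d^{(j)}(t)|\le\varepsilon$ for $0\le j\le k$. It is *vanishing* if $x_d^{(j)}(t)\to0$ as $t\to\infty$ for every $j\ge0$.

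### 3.2 Assumptions

**Assumption 3.1 (Size).** The dimension satisfies $n\ge3$, and each hidden layer of the controller has at least four neurons.

**Assumption 3.2 (Generic unknown dynamics).** The function $h$ is a swish network of any depth and widths, with a nonzero output weight. The gradients at $x=0$ of its hidden preactivations are linearly independent over $\mathbb Q$.

This holds for every nonconstant single neuron. It also holds for almost all weights in any architecture, because each successive gradient need only avoid a countable set. If $h$ has the controller's depth and no larger widths, an exact fit exists.

The last assumption is used only for global statements.

**Assumption 3.3 (One-sided slope).** For some $\kappa<1$, we have $e\,(h(ge)-h(0))\ge-\kappa e^2$ for all $e\in\mathbb R$.

Swish networks are globally Lipschitz, so this holds whenever the output weights of $h$ are small enough.

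## 4 Instability of the gradient flow

### 4.1 Slow references

When the plant moves slowly along a curve $\xi$, adaptation keeps $r$ near zero while moving the weights along $b$. Lemma B.1 shows that the weights approach the solution $\zeta$ of
$$\zeta'=-\frac{\nabla_x r(\xi,\zeta)^{\mathsf T}\xi'}{|b(\xi,\zeta)|^2}\;b(\xi,\zeta). \tag{4.1}$$

Motion along the hypersurface $Z=\{x:r(x,z)=0\}$ leaves the weights fixed. Motion across it at $x$ displaces them along $\pm b(x,z)$. This suggests the following condition.

**Definition 4.1.** A point $z\in M$ is *regular* if $\nabla_xr(0,z)\ne0$ and there is no nonzero $v\in\mathbb R^q$ such that $v^{\mathsf T}b(\cdot,z)$ vanishes on a neighborhood of the origin in $Z$.

A linear model with an exact fit has no regular points. Its residual is $(z-z^*)^{\mathsf T}b$, which vanishes on $Z$, and (4.1) conserves $|z-z^*|$. For networks, almost every point is regular.

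**Proposition 4.2 (Regular points).** *Under Assumptions 3.1 and 3.2, the set $\mathcal G$ of regular points is open and has full measure in $M$. It lies in the union of the sets $M_\varsigma$, and each $\mathcal G\cap M_\varsigma$ is connected.*

### 4.2 Main results

**Theorem 4.3 (Unbounded error at every depth).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\gamma>0$, $\varepsilon>0$ and an integer $k\ge0$. There is an open set $\mathcal N\supseteq\mathcal S$ with the following property. For almost every initial state in $\mathcal N$, and for every initial state $(0,z)$ with $z\in\mathcal G$, there is an $(\varepsilon,k)$-small vanishing reference for which the solution of (3.2) exists for all $t\ge0$ and*
$$\limsup_{t\to\infty}|e(t)|=\infty.$$

In particular, almost every state in a neighborhood of an exact fit can be destabilized. With one hidden layer the conclusion is global.

**Theorem 4.4 (One hidden layer).** *In the setting of Theorem 4.3, let $L=1$ and suppose Assumption 3.3 also holds.*

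1. *Under $x_d\equiv0$, every solution is bounded and $e(t)\to0$.*
2. *For every $e(0)$ and almost every $z(0)$, some $(\varepsilon,k)$-small vanishing reference gives $\limsup_{t\to\infty}|e(t)|=\infty$.*
3. *A single such reference gives unbounded error on a dense $G_\delta$ set of initial states.*

**Decay of the reference.** Under Assumption 3.3, inequality (B.3) below gives
$$e(t)^2\le C\Big(1+\int_0^t|x_d|^2\Big)$$
at any depth, with $C$ independent of the reference. So "vanishing" cannot be strengthened to "square integrable", and the error along a vanishing reference is $o(\sqrt t)$.

**Projection.** The weights stay bounded until the error first reaches any given level. A projection onto a sufficiently large ball is inactive up to that time. Any uniform error bound for the projected law must therefore diverge with the radius of the ball.

## 5 Deadzones

We now add the deadzone of Boffi et al. (2021, Example 6.2), with its width $\Delta$ measured in units of $e$:
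$$\dot e=-e+r(x,z),\qquad \dot z=-b(x,z)\chi(e),\qquad \chi(e)=\gamma\,\mathrm{sgn}(e)\,(|e|-\Delta)_+. \tag{5.1}$$
For a linear model with an exact fit, the error is bounded uniformly over references from any initial weights. For a network, this guarantee survives only at distance of order $\sqrt\Delta$ from the fit.

**Theorem 5.1 (Sharp stability radius).** *Suppose Assumption 3.1 holds, $L=1$, and $h=\varphi(\cdot,z^*)$ is nonconstant. Suppose that any three of the vectors $w_i^*$ are linearly independent and that none is orthogonal to $g$. There are $c,C>0$ such that the following hold for every $\gamma>0$, all sufficiently small $\Delta>0$, and $e(0)=0$.*

1. *If $|z(0)-z^*|\le c\sqrt\Delta$, then for every smooth reference in the unit ball, the solution of (5.1) satisfies*
$$\sup_t|e(t)|\le\Delta+c\sqrt{\Delta/\gamma},\qquad \limsup_{t\to\infty}|e(t)|\le\Delta.$$
2. *There is an initialization with $|z(0)-z^*|\le C\sqrt\Delta$ such that, for every $R$, some smooth compactly supported reference in the unit ball gives $\sup_t|e(t)|>R$.*

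Unlike those of Section 4, the references in part 2 may be fast.

## 6 Conclusions and future directions

The stability guarantee for kernel machines does not extend to gradient adaptation of swish networks. In the setting of Theorem 5.1, a deadzone restores it on a ball whose radius is of order $\sqrt\Delta$ and no larger.

These are worst-case results for one input. The references are constructed from the plant and the controller, and we do not bound the time to the first burst. Estimating that time, and treating plants with as many uncertain inputs as states, are natural next steps.

## References

- B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21, 1985.
- J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- N. M. Boffi, S. Tu and J.-J. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. arXiv:2106.03589, 2021.
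- F.-C. Chen and C.-C. Liu. Adaptively controlling nonlinear continuous-time systems using multilayer neural networks. *IEEE Trans. Automatic Control* 39, 1994.
- S. Galatolo and V. Lippi. Autonomous neural adaptive control as a self-consistent transfer operator. arXiv:2611.15649, 2026.
- V. Jurdjevic. *Geometric Control Theory*. Cambridge University Press, 1997.
- F. L. Lewis, A. Yeşildirek and K. Liu. Multilayer neural-net robot controller with guaranteed tracking performance. *IEEE Trans. Neural Networks* 7, 1996.
- Z. Li, T. Wang, J. D. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210, 2021.
- O. S. Patil, D. M. Le, M. L. Greene and W. E. Dixon. Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network. *IEEE Control Systems Letters* 6, 2022.
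- C. Pehle and J.-J. Slotine. Unlocked backpropagation using wave scattering. arXiv:2602.10461, 2026.
- C. E. Rohrs, L. Valavani, M. Athans and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automatic Control* 30, 1985.
- T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Trans. Automatic Control* 33, 1988.
- K. S. Tsakalis. Bursting scenaria in adaptive algorithms: performance limitations and some remedies. *Kybernetika* 33, 1997.

## A Preliminary results

We use four published results.

**Ax–Schanuel** (Ax, 1971). Let $y_1,\dots,y_N$ be complex power series in finitely many variables, with the $y_j-y_j(0)$ linearly independent over $\mathbb Q$. Then the transcendence degree of $\mathbb C(y_1,\dots,y_N,\exp y_1,\dots,\exp y_N)$ over $\mathbb C$ is at least $N$ plus the rank of the Jacobian of $y$.

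**Chow–Rashevskii** (see Jurdjevic, 1997). Suppose a family of smooth vector fields and their iterated brackets span each tangent space of a connected manifold. Then any two points are joined by finitely many integral curves of the family, traversed in either direction.

**Relaxation** (see Aubin and Cellina, 1984). Let $F$ be locally Lipschitz and $X$ compact. On a compact time interval, each solution of $\dot p\in\mathrm{conv}\,F(p,X)$ is a uniform limit of solutions of $\dot p=F(p,x(t))$ with the same initial state and measurable $x(t)\in X$.

**Nagumo** (see Aubin and Cellina, 1984). Let $\mathcal A$ be relatively closed in an open set $\Omega$, and let $Y$ be a locally Lipschitz vector field on $\Omega$. Suppose $\mathrm{dist}(z+sY(z),\mathcal A)=o(s)$ as $s\downarrow0$ for each $z\in\mathcal A$. Then forward integral curves from $\mathcal A$ stay in $\mathcal A$ while they stay in $\Omega$.

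**Approximate reachability.** Fix $(\varepsilon,k)$. A *probe* is an $(\varepsilon,k)$-small reference on an interval $[0,T]$, $T\ge1$, that is zero near both endpoints. Write $p\rightsquigarrow p'$ if $p'$ is in the closure of the set of states reached from $p$ by probes.

Probes can be concatenated and padded with zeros. By continuous dependence on the initial state, $\rightsquigarrow$ is transitive. It also persists if $p$ is moved backward, or $p'$ forward, along the zero-reference flow.

## B Omitted proofs for Section 4

### B.1 Proof of Proposition 4.2

*Openness.* Let $z\in M$ with $\nabla_xr(0,z)\neq0$, say $\partial_{x_1}r\ne0$, and write $x=(x_1,x')$. Near $(0,z)$, the equation $r=0$ has an analytic solution $x_1=\psi(x',z)$. Put
$$\tilde b(x',z)=b\big((\psi(x',z),x'),z\big). \tag{B.1}$$
By analyticity, $z$ is regular exactly when the derivatives $\partial_{x'}^{\alpha}\tilde b(0,z)$ span $\mathbb R^q$. This condition is open. If some $a_i=0$, the component of $b$ for the bias of that neuron vanishes identically. Hence $\mathcal G\subseteq\bigcup_\varsigma M_\varsigma$.

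*A sufficient condition.* Choose a basis of $n$ linear forms whose gradients, together with those in Assumption 3.2, are independent over $\mathbb Q$. Let $y_1,\dots,y_N$ list these forms, then the preactivations of $h$, then those of the controller in layer order. Let $J_\ell$ be the Jacobian of $\phi^\ell$ at $x=0$. Consider the following conditions on $z\in M_\varsigma$.

- (a) Every $J_\ell$ has rank at least three.
- (b) The vectors $\nabla y_j(0)$ are independent over $\mathbb Q$.
- (c) The vector $\nabla_xr(0,z)$ is not a real multiple of a rational combination of the $\nabla y_j(0)$.
- (d) Every hidden neuron of the controller has a nonzero outgoing weight.

We claim that these imply regularity. By (c), $\nabla_xr(0,z)\ne0$. If a nontrivial rational combination of the $y_j$ were constant on $Z$ near the origin, its gradient would be normal to $Z$. That gradient is nonzero by (b), which contradicts (c).

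Ax's theorem therefore applies to the restrictions $y_j|_Z$, viewed as power series in $x'$. Their Jacobian has rank $n-1$. The field generated by them and their exponentials has transcendence degree at least $N+n-1$.

Put $P_j=P(y_j)$. Each preactivation is a polynomial in $x$ and the $P_j$ of earlier layers of its own network. The field is thus generated by the $n+N$ functions $x_1,\dots,x_n,P_1,\dots,P_N$ on $Z$.

Choose a neuron $j_*$ in the last hidden layer of $h$ with nonzero output weight. The identity $\varphi=h$ on $Z$ is linear in $P_{j_*}$, with coefficient a nonzero multiple of $y_{j_*}$. It expresses $P_{j_*}$ rationally in the other generators. Those $N+n-1$ generators must then be algebraically independent. In particular, $x$ and the controller's $P_j$ are algebraically independent on $Z$.

Now suppose $v^{\mathsf T}b$ vanishes on $Z$ near the origin, and let $D$ denote differentiation in the weight direction $v$. For a neuron $j$ fed by the hidden neurons $i$,
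$$Ds_j=Dc_j+\sum_i\Big[(DW_{ji})\,s_iP_i+W_{ji}\big(P_i+s_iP_i(1-P_i)\big)Ds_i\Big].$$
The same formula holds for the output $\varphi$. Thus $D\varphi$ is a polynomial in $x$ and the controller's $P_j$, and it must be the zero polynomial.

The polynomials $s_i\ne0$ and $Ds_i$ involve only variables from earlier layers. Suppose $Ds_j=0$ for all $j$ in one layer. The coefficients of $P_i^2$ and condition (d) give $Ds_i=0$ for all $i$ in the layer below. The remaining coefficients give $DW_{ji}=0$ and $Dc_j=0$. Descending from the output, we reach $(Dw_i)^{\mathsf T}x+Dc_i=0$ in the first layer. Hence $v=0$, which proves the claim.

*The exceptional set.* We show that the conditions fail only on a countable union of semianalytic sets of codimension at least two. For each set it suffices to compute the codimension with the earlier weights fixed.

For (a), we have $\mathrm{rank}\,J_0=n\ge3$. Suppose $\mathrm{rank}\,J_{\ell-1}\ge3$ and layer $\ell$ has width $m\ge4$. Use $W^\ell$ and $t=s^\ell(0)$ as coordinates for this layer, so that $J_\ell=\mathrm{diag}(\sigma'(t))W^\ell J_{\ell-1}$. Three suitable columns of $W^\ell J_{\ell-1}$ form an arbitrary $m\times3$ matrix. The vanishing of $j$ entries of $\sigma'(t)$ has codimension $j$. Rank deficiency of the other $m-j$ rows has codimension $\max(m-j-2,0)$. The total is at least $m-2\ge2$.

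Now assume (a). If (b) fails, the gradient $J_{\ell-1}^{\mathsf T}W_i^\ell$ of some controller neuron equals a rational combination of earlier gradients. For each combination, this has codimension at least three in the incoming weights $W_i^\ell$.

If (c) fails, $J_L^{\mathsf T}a-\nabla h(0)$ lies on one of countably many lines that do not depend on $a$. Each gives codimension at least two in $a$.

Condition (d) holds on $M_\varsigma$ for the last hidden layer. For other layers it fails in codimension at least four.

Thus $M_\varsigma\setminus\mathcal G$ is relatively closed and is covered by countably many submanifolds of codimension at least two. In our coordinates $M_\varsigma$ is open and convex. Such a subset is null and cannot disconnect it. ∎

### B.2 Steering the weights

In this subsection $(\varepsilon,k)$ is fixed.

**Lemma B.1 (Slow limit).** *Let $\xi:[0,1]\to\mathbb R^n$ be smooth and zero near the endpoints, with $|\xi|<\varepsilon$. If $\zeta$ solves (4.1) on $[0,1]$ and $\zeta(0)\in M$, then $(0,\zeta(0))\rightsquigarrow(0,\zeta(1))$.*

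*Proof.* Equation (4.1) conserves $r(\xi,\zeta)$, so $\zeta(1)\in M$. Extend $\xi$ by zero and prescribe $x(t)=\xi(\eta t)$ for small $\eta>0$. Solve the two differential equations in (3.2) with this $x$, and define $x_d=x-ge$. By uniqueness, $(e,z)$ is the closed-loop solution for this reference.

Put $\rho=r(x,z)$, $Y=(e,\rho)$ and $\beta=\gamma|b|^2$. Then
$$\dot Y=\begin{pmatrix}-1&1\\-\beta&0\end{pmatrix}Y+\begin{pmatrix}0\\ \eta\,\nabla_xr^{\mathsf T}\xi'\end{pmatrix},\qquad Y(0)=0.$$
While $z$ stays within distance one of the curve $\zeta$, the gain $\beta$ lies in a compact subset of $[\gamma,\infty)$ and $\dot\beta=O(\eta+|Y|)$. The displayed matrix $A_\beta$ is Hurwitz. Let $H_\beta$ solve $A_\beta^{\mathsf T}H_\beta+H_\beta A_\beta=-I$. Then
$$\tfrac{d}{dt}\,Y^{\mathsf T}H_\beta Y\le-|Y|^2+C(\eta+|Y|)|Y|^2+C\eta|Y|,$$
so $Y=O(\eta)$ and $\dot z=O(\eta)$. It follows that
$$\frac{d}{dt}\Big(z-\frac{\rho\, b}{|b|^2}\Big)=-\eta\,\frac{\nabla_xr^{\mathsf T}\xi'}{|b|^2}\,b+O(\eta^2).$$
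Gronwall's inequality gives $z(t)=\zeta(\eta t)+O(\eta)$ on $[0,1/\eta+1]$. For small $\eta$, this also keeps $z$ within distance one of $\zeta$.

Repeated differentiation expresses each derivative of $e$ as a sum of bounded terms, each multiplied by $e$, $\rho$ or a derivative of $x$. Hence $e=O(\eta)$ in $C^k$.

On the last unit interval, multiply $x_d=-ge$ by a fixed smooth cutoff. For small $\eta$ the result is a probe, and its endpoint is within $O(\eta)$ of $(0,\zeta(1))$. ∎

**Lemma B.2 (Controllability).** *If $z,z'\in\mathcal G\cap M_\varsigma$, then $(0,z)\rightsquigarrow p$ for every state $p$ in a neighborhood of $(0,z')$.*

*Proof.* Near a regular point, use $(x',z)$ as coordinates on $\{r=0\}$, as in (B.1). Integral curves of
$$\partial_{x_2},\ \dots,\ \partial_{x_n},\qquad \tilde b(x',z)^{\mathsf T}\partial_z$$
keep $r=0$ and move $z$ parallel to $b$, so they satisfy (4.1). Their brackets include every $(\partial^\alpha_{x'}\tilde b)^{\mathsf T}\partial_z$, and therefore span the tangent space.

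Apply Chow–Rashevskii on a small connected neighborhood contained in $\{|x|<\varepsilon\}$. Reparameterize each resulting path to be smooth and constant near its endpoints. By Lemma B.1, all nearby equilibria are related by $\rightsquigarrow$ in both directions. Connectedness of $\mathcal G\cap M_\varsigma$ extends this to all of its points.

It remains to leave the equilibrium manifold. Linearize (3.2) at $(0,z')$ and put $\rho=b^{\mathsf T}\delta z$. Then
$$\delta\dot e=(\partial_gr-1)\,\delta e+\rho+\nabla_xr^{\mathsf T}x_d,\qquad \dot\rho=-\gamma|b|^2\delta e.$$
This planar system is controllable because $\nabla_xr\ne0$. Choose smooth references $\xi_1,\xi_2$, supported in $(0,1)$, that take its origin to independent endpoints.

Send $(z'',t_1,t_2)\in M\times\mathbb R^2$ to the state reached from $(0,z'')$ at time one under $t_1\xi_1+t_2\xi_2$. At $t_1=t_2=0$ this map is the inclusion of the equilibrium manifold, whose tangent space is $\{\delta e=\rho=0\}$. The map is therefore a local diffeomorphism at $(z',0,0)$. For small $t_1,t_2$ the reference is a probe, and transitivity completes the proof. ∎

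**Lemma B.3 (Settling).** *There are open sets $\mathcal U\subseteq\mathcal N$ such that $\mathcal S\subseteq\mathcal N$, the difference $\mathcal N\setminus\mathcal U$ is null, and each $p\in\mathcal U$ satisfies $p\rightsquigarrow(0,z)$ for some $z\in\mathcal G$.*

*Proof.* Start near any equilibrium and set $x_d=-\theta(t)ge$. Here $\theta$ is smooth, zero near $t=0$, and equal to one for $t\ge1$. As before, solving the equations turns this into an open-loop reference. The time-one map is a local diffeomorphism fixing the equilibrium, and $x=0$ for $t\ge1$.

The field $b(0,\cdot)=\nabla_zr(0,\cdot)$ is transverse to $M$. With $\Phi$ its flow, write $z=\Phi_v(y)$ locally, where $y\in M$ and $v\in\mathbb R$. For $t\ge1$,
$$\dot y=0,\qquad \dot v=-\gamma e,\qquad \dot e=-e+F(v,y),$$
with $F(0,y)=0$ and $\partial_vF=|b|^2\ge1$. The origin of the $(e,v)$ system is locally exponentially stable, uniformly for nearby $y$. Thus each nearby initial state $p$ stays near the equilibrium and converges to $(0,y(p))$. The map $p\mapsto y(p)$ is a submersion.

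Each derivative of $x_d$ is a continuous function of time and state. It vanishes at equilibria and does not depend explicitly on time for $t\ge1$. On a small enough neighborhood, the reference is therefore $(\varepsilon/2,k)$-small and vanishing. Cutting it off at later and later times gives $p\rightsquigarrow(0,y(p))$.

By Proposition 4.2, $\{p:y(p)\in\mathcal G\}$ is open and has full measure in this neighborhood. Let $\mathcal N$ be the union of the preimages of all such neighborhoods under the forward zero-reference flow maps. Let $\mathcal U$ be the corresponding union for the full-measure subsets. A countable subcover shows that $\mathcal N\setminus\mathcal U$ is null. ∎

### B.3 Bursts

**Lemma B.4 (Burst and return).** *For every $\varsigma$ and $R>0$, there is a nonempty open set of $z\in M_\varsigma$ with the following property. Under $x_d\equiv0$, every nonequilibrium solution that starts close enough to $(0,z)$ attains $|e|>R$ and then converges to an equilibrium.*

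*Proof.* We choose a large $A$, then a small $\varrho$, then a large $\tau$.

Fix weights with sign vector $\varsigma$, and put $\alpha=\varsigma_1$. Change them by setting
$$w_1=\alpha Ag,\qquad c_1=\sqrt\tau,\qquad a_1=\alpha\tau,$$
and by giving weight $\tau$ to each link between the first neurons of consecutive hidden layers. Choose $a_0$ so that the resulting $z_\tau$ lies in $M_\varsigma$. In this proof, distances between weight vectors ignore $a_0$, on which neither $b$ nor $\partial_gr$ depends.

*Rescaling.* Let $e$ and $z-z_\tau$ range over any fixed bounded set, with $x=ge$. The first neuron of layer $\ell$ has preactivation $(1+o(1))\tau^{\ell-1/2}$, so its activation slope tends to one. The other neurons of that layer have size $O(\tau^{\ell-1})$.

In the chain rule, only the path through the first neurons contains $L$ weights of order $\tau$. With $\lambda=\alpha\,w_1^{\mathsf T}g$, we obtain uniformly
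$$\tau^{-L}\partial_gr=\lambda+o(1),\qquad \tau^{-L}\nabla_{(w_1,c_1)}\varphi=\alpha(ge,1)+o(1).$$
All other components of $b$ are $O(\tau^{L-1/2})$.

Differentiating (3.2) gives the exact equation $\ddot e=(\partial_gr-1)\dot e-\gamma|b|^2e$. Let primes denote derivatives in the time $\tau^Lt$, and put $y=e'$. Then
$$\begin{aligned} y'&=(\lambda+o(1))\,y-\gamma(1+e^2+o(1))\,e,\\ \lambda'&=-\gamma e^2+o(1)\,e,\qquad c_1'=-\alpha\gamma e+o(1)\,e. \end{aligned}\tag{B.2}$$
All remaining weight coordinates have derivative $o(1)\,e$.

*The limiting system.* Drop the $o(1)$ terms and put $v=y-\lambda e$. This gives
$$e'=\lambda e+v,\qquad v'=-\gamma e,\qquad \lambda'=-\gamma e^2.$$
The quantities $B^2=\gamma e^2+v^2+\lambda^2$ and $c_1-\alpha v$ are conserved, and $\lambda$ is nonincreasing. By LaSalle's principle, every nonequilibrium solution converges to $(e,v,\lambda)=(0,0,-B)$.

Consider such a solution with $\lambda(0)>0$ and $|B-A|\le1$, and suppose that $|e|\le R$ for all time. When $\lambda=0$, we have $|v|\ge A/2$ if $A$ is large. During the next unit of time, $|\lambda|\le\gamma R^2$ and $v$ changes by at most $\gamma R$. For large $A$, this gives
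$$|e'|\ge A/2-\gamma R-\gamma R^3>2R$$
throughout that interval, a contradiction. Fix such an $A$.

*Departure and return.* Put $Y=(e,y)$, which vanishes exactly at equilibria. The matrix
$$\begin{pmatrix}0&1\\-\gamma&\pm A\end{pmatrix}$$
has both eigenvalues in the right half-plane for the plus sign, and both in the left for the minus sign.

Quadratic Lyapunov functions give constants $\varrho_0,C_1>0$ with the following property for all large $\tau$. While $|Y|\le\varrho_0$ and $|\lambda\mp A|\le\varrho_0$, a fixed norm of $Y$ grows, respectively decays, at a uniform exponential rate under (B.2). Since $|z'|=O(|Y|)$, the weights move by at most $C_1\sup|Y|$ during such a phase.

Take $\varrho$ small, and let $z\in M_\varsigma$ be within $\varrho/2$ of $z_\tau$. A nonequilibrium solution starting close enough to $(0,z)$ has $0<|Y|<\varrho$ initially. It reaches $|Y|=\varrho$ with weights within $(C_1+1)\varrho$ of $z_\tau$.

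These values of $(Y,z-z_\tau)$ form a compact set independent of $\tau$, on which $B=A+O(\varrho)$. From each of them, the limiting solution exceeds $|e|=R$ and then enters
$$\{|Y|<\varrho,\ |\lambda+A|<\varrho_0/2\}.$$
By compactness and Gronwall's inequality, the same holds for (B.2) when $\tau$ is large. If $\varrho$ is small enough, the decay estimate then applies for all later time. Hence $Y\to0$ exponentially and $z$ converges. ∎

### B.4 Proof of Theorem 4.3

For $j\ge1$, call a probe with parameters $(\varepsilon/j,k+j)$ a *$j$-probe*. Let $\mathcal U_j\subseteq\mathcal N_j$ be the corresponding sets from Lemma B.3.

**Claim.** *From any $p\in\mathcal U_j$, and from any regular equilibrium $p$, some $j$-probe ends in $\mathcal U_{j+1}\cap\{|e|>j\}$.*

By Lemma B.3, we can approach a regular equilibrium in some $M_\varsigma$. By density, the open set of Lemma B.4 for this $\varsigma$ and $R=j$ contains a regular point $z'$. By Lemma B.2, we can approach every state near $(0,z')$.

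Follow a nonequilibrium state near $(0,z')$ under the zero reference to a state $p'$ with $|e|>j$. Then $p'\in\mathcal S\subseteq\mathcal N_{j+1}$. Flow maps are local diffeomorphisms, so we can approach every point of a neighborhood of $p'$. This neighborhood meets $\mathcal U_{j+1}\cap\{|e|>j\}$ in a nonempty open set. That set therefore contains the endpoint of a $j$-probe, which proves the claim.

Apply the claim for $j=1,2,\dots$ and concatenate the probes. Each has length at least one, so the reference and the solution are defined for all $t\ge0$. The reference is $(\varepsilon,k)$-small and vanishing, and $|e|>j$ at the end of the $j$th probe. Take $\mathcal N=\mathcal N_1$. ∎

### B.5 Proof of Theorem 4.4

Define
$$V=\frac{e^2}{2}+\frac{|a|^2+(a_0-h(0))^2}{2\gamma}.$$
The output layer is linear and $h$ is globally Lipschitz. At any depth, Assumption 3.3 therefore gives
$$\dot V=-e^2-e\,\big(h(x_d+ge)-h(0)\big)\le-\frac{1-\kappa}{2}\,e^2+C|x_d|^2. \tag{B.3}$$
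For $L=1$ we have $(\dot w_i,\dot c_i)=-\gamma a_i\sigma'(s_i)(x,1)e$, and $\sigma'$ is bounded. Hence all solutions exist for all $t\ge0$.

*Part 1.* Under $x_d\equiv0$, inequality (B.3) shows that $e$, $a$ and $a_0$ are bounded and that $e\in L^2$. Since $\dot w_i=O(e^2)$, each $w_i$ is bounded. Because $\sigma'$ and $\sigma''$ are bounded,
$$\dot a_i=-\gamma\sigma(c_i)e+O(e^2),\qquad \dot c_i=-\gamma a_i\sigma'(c_i)e+O(e^2).$$

The derivative $\sigma'$ has no zero on $\{|s|\ge2\}$. On that set, let $G'=\sigma/\sigma'$ with $G(\pm2)=0$. We have $G'(s)\sim s$ as $s\to+\infty$ and $G'(s)\to1$ as $s\to-\infty$. Thus $|G|\to\infty$ at both ends, and $|G'|\le C(1+|G|)$.

While $|c_i|\ge2$, the quantity $I=G(c_i)-a_i^2/2$ satisfies $|\dot I|\le Ce^2(1+|I|)$. Each such time interval begins at $t=0$ or with $|c_i|=2$, so the starting values of $I$ are uniformly bounded. Gronwall's inequality bounds $I$, and hence $c_i$.

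The solution is therefore bounded. By LaSalle's principle, $e\to0$ and all limit points are equilibria. In particular $\mathcal S$ is the whole state space, and every $\mathcal U_j$ has full measure.

*Part 2.* Fix $e(0)$. For almost every $z(0)$ we have $\dot e(0)\ne0$ under the zero reference, so the flow is transverse to the hyperplane $\{e=e(0)\}$. By Fubini's theorem in flow-box coordinates, almost every such orbit meets $\mathcal U_1$. Wait until it does, and continue as in Section B.4.

*Part 3.* Let $O_1,O_2,\dots$ list a countable base of nonempty open sets, each infinitely often. After $j-1$ probes, the image of $O_j$ is open and so meets $\mathcal U_j$. By the claim, we can append a $j$-probe that gives $|e|>j$ for one initial state in $O_j$.

For the resulting reference and each integer $R$, the initial states with $\sup_t|e|>R$ form a dense open set. Their intersection is the required dense $G_\delta$ set. ∎

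## C Omitted proofs for Section 5

### C.1 Proof of Theorem 5.1, part 1

Let $H>0$ bound the operator norm of $\nabla_z^2\varphi$ for $|x|\le2$ and $|z-z^*|\le1$. Put
$$V=\tfrac\gamma2(|e|-\Delta)_+^2+\tfrac12|z-z^*|^2.$$
For small $\Delta$, the condition $V\le\Delta/H$ keeps $(x,z)$ in that region. Taylor's theorem then gives $|r-b^{\mathsf T}(z-z^*)|\le HV\le\Delta$, so
$$\dot V=\chi(e)\big(-e+r-b^{\mathsf T}(z-z^*)\big)\le-\gamma(|e|-\Delta)_+^2.$$
With $c=H^{-1/2}$ we have $V(0)\le\Delta/(2H)$, so $V$ never increases. This proves the uniform bound. Since $\dot e$ is bounded, Barbalat's lemma gives $(|e|-\Delta)_+\to0$. ∎

### C.2 Proof of Theorem 5.1, part 2

Here $\rightsquigarrow$ refers to (5.1) with $(\varepsilon,k)=(1,0)$. Assume $\Delta\le1/4$, and let $X$ be the closed ball of radius $1/2$ about the origin.

**Lemma C.1 (Poles).** *Let $s_i$ and $\ell_i$ be finitely many real affine functions. Suppose $\nabla s_j\ne0$ and no other $\nabla s_i$ is a nonzero multiple of it. If*
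$$\sum_i\big[\alpha_i\sigma(s_i)+\ell_i\,\sigma'(s_i)+\beta_i\sigma''(s_i)\big]$$
*is affine on a nonempty open set, then $\alpha_j=\beta_j=0$ and $\ell_j=0$.*

*Proof.* Continue the identity meromorphically. At a generic point of the complex hyperplane $\{s_j=\pi\mathrm i\}$, the terms with $i\ne j$ are holomorphic. There $\sigma(s_j)$, $\sigma'(s_j)$ and $\sigma''(s_j)$ have poles of orders one, two and three.

The triple pole gives $\beta_j=0$. The double pole forces $\ell_j$ to be a complex multiple of $s_j-\pi\mathrm i$, so the real function $\ell_j$ is zero. The simple pole then gives $\alpha_j=0$. ∎

Let $\Psi(x,z)$ list the functions $1$, $\sigma(s_i)$, $\sigma'(s_i)$ and $x_l\sigma'(s_i)$, for all $i$ and $l$. For fixed $z$, each component of $b$ is a constant multiple of one of them.

Let $\Omega$ be the set of $z$ for which these functions are linearly independent on $X$ and there are probability measures $\mu_\pm$ on $X$ with
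$$\int\Psi\,d\mu_+=\int\Psi\,d\mu_-,\qquad \int r\,d\mu_+>\Delta,\qquad \int r\,d\mu_-<-\Delta. \tag{C.1}$$

This set is open. Independence persists under a small change of $z$, and it lets us correct the first identity by a signed measure of small mass. Add the two parts of that measure to $\mu_+$ and $\mu_-$ and normalize. The two masses agree because $\Psi$ contains $1$.

**Lemma C.2 (Steering through the deadzone).** *Let $z\in\Omega$ and $v=\int b(\cdot,z)\,d\nu$ for a finite signed measure $\nu$ on $X$. Then $(0,z)\rightsquigarrow(0,z+sv+O(s^2))$ as $s\downarrow0$.*

*Proof.* First treat $x\in X$ as the input, and allow it to be replaced by a probability measure. Write $\nu=\nu^+-\nu^-$, and let $\bar b$ be the common value of $\int b(\cdot,z)\,d\mu_\pm$.

For the levels $e_\pm=\pm(\Delta+s^2)$, consider the measures
$$m_\pm=\nu^\mp+A\big(\theta_\pm\mu_++(1-\theta_\pm)\mu_-\big).$$
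Fix $A$ large. By (C.1), for small $s$ and $z'$ near $z$, the integral $\int(r(\cdot,z')-e_\pm)\,dm_\pm$ is negative at $\theta_\pm=0$ and positive at $\theta_\pm=1$. It therefore vanishes for a unique $\theta_\pm(z')\in(0,1)$, which is smooth in $z'$.

Let $|m_\pm|$ denote the total mass. The input $m_\pm/|m_\pm|$ holds $e$ at $e_\pm$. Holding it for time $|m_\pm|/(\gamma s)$ displaces the weights by
$$\mp s\Big(\int b(\cdot,z)\,d\nu^\mp+A\bar b\Big)+O(s^2).$$
The two displacements sum to $sv+O(s^2)$.

Use $\mu_+$, $\mu_-$ and $\mu_+$ for the transitions $0\to e_+\to e_-\to0$. By (C.1), these take bounded time. During them $|\chi(e)|\le\gamma s^2$, so they move the weights by $O(s^2)$.

By the relaxation theorem, measurable inputs $x(t)\in X$ approximate this trajectory. The corresponding references $x_d=x-ge$ lie in the unit ball. Approximating them in $L^1$ by probes changes the endpoint arbitrarily little. ∎

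*The initialization.* Since $h$ is nonconstant, we may number the neurons so that $a_2^*\ne0$. Write $s_i^*$ for the preactivations at $z^*$, and let $\Sigma=X\cap(w_1^*)^\perp$. The first neuron is constant on $\Sigma$.

Let $E\subset C(\Sigma)$ be spanned by the affine functions and by $\sigma(s_i^*)$ and $\ell\,\sigma'(s_i^*)$, for $i\ge3$ and affine $\ell$. Let $E_\delta$ be spanned by $E$, $\sigma(s_2^*+\delta)$ and all $\ell\,\sigma'(s_2^*+\delta)$. Modulo $E$, the function $h$ equals $a_2^*\sigma(s_2^*)$, and
$$\sigma(s_2^*)=\sigma(s_2^*+\delta)-\delta\,\sigma'(s_2^*+\delta)+\tfrac{\delta^2}{2}\sigma''(s_2^*)+O(\delta^3).$$

The general position hypothesis lets us apply Lemma C.1 on $(w_1^*)^\perp$ with $j=2$. It shows that $\sigma''(s_2^*)$, $\sigma(s_2^*)$ and the $\ell\,\sigma'(s_2^*)$, with $\ell$ in a basis of affine functions on $\Sigma$, are independent modulo $E$. Independence persists uniformly under small perturbations. Hence there is $c_0>0$ such that, for small $\delta$,
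$$d:=\mathrm{dist}_{C(\Sigma)}(h,E_\delta)\ge c_0\delta^2.$$

Take $\delta=\sqrt{2\Delta/c_0}$. Since $E_\delta$ contains the constants, Hahn–Banach duality gives probability measures $\mu_\pm$ on $\Sigma$ that agree on $E_\delta$ and satisfy $\int h\,d(\mu_--\mu_+)=2d$.

Obtain $z(0)$ from $z^*$ by adding $\delta$ to $c_2$ and choosing $a_0$ so that $\int r\,d(\mu_++\mu_-)=0$. Then $|z(0)-z^*|=O(\delta)=O(\sqrt\Delta)$. The restrictions of $\varphi$ and of each entry of $\Psi$ to $\Sigma$ lie in $E_\delta$. Thus $\int r\,d\mu_\pm=\pm d$ with $d\ge2\Delta$, and (C.1) holds. Lemma C.1 gives independence on $X$, so $z(0)\in\Omega$.

*The drift.* Put $\alpha=\mathrm{sgn}(g^{\mathsf T}w_1^*)$ and let $\tau$ be large. Consider a path from $z(0)$ in two parts.

1. Move $a_1$ to $\alpha\tau$, adjusting $a_0$ so that $a_0+a_1\sigma(c_1)$ stays fixed.
2. Move $w_1$ along its ray to $\tau w_1^*$.

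Call the endpoint $z_\tau$. Along the path, $r|_\Sigma$ does not change, the entries of $\Psi|_\Sigma$ stay in $E_\delta$, and the $w_i$ remain pairwise nonparallel. The path therefore lies in $\Omega$.

The first part is an integral curve of $\pm(\partial_{a_1}-\sigma(c_1)\partial_{a_0})$. By independence of $\Psi$, this field has the form $\int b\,d\nu$ at every point of $\Omega$. The second part is an integral curve of $(w_1^*)^{\mathsf T}\partial_{w_1}$, which has that form on $\Omega\cap\{a_1\ne0\}$.

The set $\mathcal A=\{z:(0,z(0))\rightsquigarrow(0,z)\}$ is closed, and it contains $z(0)$ by letting $s\to0$ in Lemma C.2. That lemma and transitivity verify Nagumo's condition for each of the two fields on its domain. Hence $z_\tau\in\mathcal A$.

*The burst.* Start at $(0,z_\tau)$ and apply the constant reference $\alpha g/2$. While $0\le\alpha e\le R+1$ and $|z-z_\tau|\le1$,
$$s_1\ge\tfrac12\tau|g^{\mathsf T}w_1^*|-O(1),\qquad a_0=O(\tau),\qquad |b|=O(\tau).$$
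Thus $\alpha\dot e\ge c'\tau^2$ for some $c'>0$ and all large $\tau$. The error reaches magnitude $R+1$ in time $O(\tau^{-2})$, during which the weights move by only $O(\tau^{-1})$.

Approximate this constant reference in $L^1$ by a smooth one that lies in the unit ball and is zero near its endpoints. Append it to a probe that ends close enough to $(0,z_\tau)$. The resulting reference gives $|e|>R$. ∎
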